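\documentclass[12pt,a4paper,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[justification=centering]{caption}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}[section]
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}

\title{{\bf\Large Tight Pseudo-polynomial Bounds under SETH for the Inverse Fractional Knapsack Problem with Profit Modification}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

We study the inverse fractional knapsack problem with fixed costs and bounded integer modifications of the profits, measured in the $l_q$-norm for a fixed integer $q\geq 1$. Let $n$ be the number of items and $U$ the largest number in their data. For unit weights and $q\geq2$ we solve the problem with $O(nU^{1-1/q}\log n)$ arithmetic operations. For $q=1$, or for arbitrary positive integer weights, $O(nU\log n)$ operations suffice. We prove that all these exponents of $U$ are best possible under the Strong Exponential Time Hypothesis (SETH), even if any polynomial dependence on $n$ is allowed and the prescribed solution contains a single item. In particular, the quadratic time bound claimed earlier for the $l_1$-norm cannot be attained.

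\section{Introduction}
The fractional knapsack problem is one of the simplest linear programs. Its optimal solutions are described by the order of the profit-to-cost ratios, and one of them can be found in linear time \cite{Balas}. In an inverse optimization problem a solution is prescribed, and the data must be changed as little as possible so that it becomes optimal. Burton and Toint \cite{Burton} studied this question for shortest paths, and Ahuja and Orlin \cite{Ahuja} for linear programs; Heuberger \cite{Heuberger} gives a survey. Roland et al.\ \cite{Roland} obtained hardness results for the inverse $\{0,1\}$ knapsack problem, and a pseudo-polynomial algorithm for the $l_\infty$-norm. As B\'erczi et al.\ \cite{Berczi} point out, rather little is known about inverse problems in which the modifications have to be integers.

Nguyen and Quoc \cite{NQ} introduced the inverse fractional knapsack problem with integer modifications. For the $l_1$-norm they state that it is $NP$-hard when profits and costs may both change, and solvable in $O(n^2)$ time when the costs are fixed. They also treat the $l_\infty$-norm and propose other objective functions for further study. Their algorithm for fixed costs overlooks an effect of rounding, as we show by an example with three items. This leaves open how fast that problem can be solved.

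We answer this question, under SETH, for the $l_q$-norm with any fixed integer $q\geq1$. Let $U$ be the largest profit, cost, weight or modification bound. The smallest exponent $\gamma$ for which the problem with fixed costs can be solved in time $n^{O(1)}U^{\gamma+o(1)}$ is
$$
\gamma=\begin{cases}
1 & \text{for $q=1$, with unit or arbitrary weights},\\
1-1/q & \text{for $q\geq2$ with unit weights},\\
1 & \text{for $q\geq2$ with arbitrary weights}.
\end{cases}
$$
Thus, with unit weights, the Euclidean norm has the smallest exponent, namely $1/2$. The lower bounds also apply when costs may be modified, since such modifications can be forbidden by zero bounds.

The main result is the lower bound for $q\geq2$. Here the objective is a convex function of one variable plus rounding errors, and convexity confines the optimum to a short interval. This is the source of the faster algorithm. A tight reduction has to remove the effect of convexity on almost $U^{1-1/q}$ candidate solutions at once. We do this by making the rounding errors cancel the convex part on a large set of integers with small digits.

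The closest earlier hardness results concern Diophantine approximation. Lagarias \cite{Lagarias} proved that simultaneous approximation is $NP$-hard. Eisenbrand and Rothvo\ss\ \cite{ER} proved the same for optimization over mixing sets, in which integer variables are tied to one common variable, as they are here. Eisenbrand and H\"ahnle \cite{EH} encoded arithmetic progressions by sums of floor functions. These results concern $NP$-hardness and approximability, and do not determine an exponent. Tight bounds under SETH are known for Subset Sum \cite{ABHS} and for bin packing and scheduling problems \cite{BDW}. We borrow the encoding of satisfiability by incongruences from Stockmeyer and Meyer \cite{SM}, and the use of small digits to avoid carries from Behrend \cite{Behrend}. To our knowledge, the cancellation argument is new.

Section \ref{sec1} defines the problem and reduces it to one variable. Section \ref{sec2} develops the basic reduction and settles the $l_1$-norm. Section \ref{sec3} contains the faster algorithm and the lower bounds for $q\geq2$.

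\section{Problem definition}\label{sec1}
Consider the fractional knapsack problem
$$\max\Big\{\sum_{i=1}^n p_ix_i:\ \sum_{i=1}^n c_ix_i\leq b,\ 0\leq x_i\leq1\Big\}$$
with positive integer profits $p_i$ and costs $c_i$. We are given $x^*\in\{0,1\}^n$ with $\sum_i c_ix^*_i=b$. The sets $I^1=\{i:x_i^*=1\}$ and $I^0=\{i:x_i^*=0\}$ are assumed to be nonempty. By the greedy criterion \cite[Theorem 2.1]{NQ}, $x^*$ is optimal iff no ratio $p_i/c_i$ in $I^1$ is smaller than a ratio in $I^0$. Hence it is only useful to raise profits in $I^1$ and to lower profits in $I^0$.

Fix an integer $q\geq1$. Each item has an integer weight $w_i\geq1$ and an integer bound $\bar z_i\geq0$, with $\bar z_i<p_i$ for $i\in I^0$. The fixed cost inverse fractional knapsack problem (FIFKP) under $l_q$-norm is
\begin{equation*}
\begin{split}
\min\quad&\sum_{i=1}^n w_iz_i^q\\
\text{s.t.}\quad&\frac{p_i+z_i}{c_i}\geq\frac{p_j-z_j}{c_j}\quad\forall i\in I^1,\ j\in I^0,\\
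&z_i\in[0,\bar z_i]\cap\mathbb Z\quad\forall i=1,\dots,n.
\end{split}
\end{equation*}
We put $U:=\max_i\{p_i,c_i,\bar z_i,w_i\}$. Our algorithms use arithmetic operations, including rounding, on numbers with $O(\log(nU))$ bits.

For a threshold $t$, let $g_i(t):=\max\{0,c_it-p_i\}$ if $i\in I^1$, and $g_i(t):=\max\{0,p_i-c_it\}$ if $i\in I^0$. Define
$$F(t):=\sum_{i=1}^n w_i\lceil g_i(t)\rceil^q,\qquad
T:=\Big[\max_{i\in I^0}\frac{p_i-\bar z_i}{c_i},\ \min_{i\in I^1}\frac{p_i+\bar z_i}{c_i}\Big].$$
The \emph{break-points} of item $i$ are the numbers $(p_i+z)/c_i$ if $i\in I^1$, and $(p_i-z)/c_i$ if $i\in I^0$, where $z=0,1,2,\dots$

\begin{proposition}\label{threshold}
(FIFKP) is feasible iff $T\neq\emptyset$. In that case its optimal value is the minimum of $F$ on $T$, and this minimum is attained at a break-point. The problem can be solved with $O(nU\log n)$ operations.
\end{proposition}
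\noindent\textbf{Proof.}
For $t\in T$ the vector $z_i=\lceil g_i(t)\rceil$ is feasible and has value $F(t)$. Conversely, let $z$ be feasible and put $t:=\min_{i\in I^1}(p_i+z_i)/c_i$. Then $t$ is a break-point in $T$, and $z_i\geq\lceil g_i(t)\rceil$ for all $i$.

Each item has at most $U+1$ break-points in $T$, and its term in $F$ changes only at these points. We sweep through $T$, keeping the next break-point of every item in a heap and updating $F$. This takes $O(\log n)$ operations per break-point, where break-points are counted once for each item to which they belong. \hfill$\square$

\medskip
Our lower bounds assume SETH \cite{IP}: for every $\delta>0$ there is a $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{(1-\delta)N})$. In the reductions, $q$ and $k$ are fixed and $N$ is large. We write $\poly$ for a quantity bounded by $N^{O(1)}$. The constants in this notation, and in $o(N)$, may depend on $q$ and $k$.

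\section{The problem under $l_1$-norm}\label{sec2}
The algorithm behind \cite[Theorem 3.2]{NQ} relies on $F$ being quasi-concave between consecutive ratios $p_i/c_i$, and evaluates $F$ only at such ratios. However, a sum of quasi-concave functions need not be quasi-concave.

\begin{example}
Let $x^*=(1,0,0)$, $b=5$ and $q=1$, with unit weights and the data of Table \ref{tab1}.
\begin{table}[!ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$i$&1&2&3\\ \hline
$p_i$&4&3&4\\ \hline
$c_i$&5&2&3\\ \hline
$\bar z_i$&4&2&2\\ \hline
\end{tabular}
\caption{An instance of (FIFKP)}\label{tab1}
\end{table}
Then $F$ equals $4$ at the three ratios $4/5$, $4/3$, $3/2$ and at both ends of $T=[2/3,8/5]$, whereas $F(1)=3$.
\end{example}

We now show that such rounding effects can express satisfiability. A \emph{system of incongruences} is a list of conditions $\xi\not\equiv s_l\pmod{m_l}$, $l=1,\dots,L$, on an integer $\xi$. Let $V(\xi)$ be the number of conditions that $\xi$ violates. The next proposition is the reduction of \cite{SM} (see also \cite[Problem AN2]{GJ}), with variables grouped into blocks to keep the period small.

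\begin{proposition}\label{crt}
A $k$-CNF formula with $N$ variables can be transformed in polynomial time into a system of incongruences that is solvable iff the formula is satisfiable. The number $L$ and all moduli are $\poly$, and the moduli divide a computed integer $M=2^{N+o(N)}$.
\end{proposition}
\noindent\textbf{Proof.}
Put $g:=\lceil2\log_2N\rceil$ and split the variables into $\lceil N/g\rceil$ blocks of size at most $g$. Assign distinct primes from $(2^g,2^{g+1}]$ to the blocks. There are enough of them by the prime number theorem. Their product $M$ satisfies $2^N\leq M\leq2^{N+g+\lceil N/g\rceil}$.

An integer $\xi$ defines a truth assignment: the variables of a block are set to the lowest bits of the residue of $\xi$ modulo its prime. By the Chinese remainder theorem every assignment arises in this way. The value of a clause depends only on $\xi$ modulo a product of at most $k$ of the primes. We forbid each residue modulo this product that falsifies the clause. \hfill$\square$

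\medskip
We may assume $L\geq1$. Periodic functions will be written in terms of floors. If $\psi$ is a function on $\mathbb Z$ with period $m$ and $\zeta$ is any number, then
\begin{equation}\label{periodic}
\psi(y)=\psi(0)+\zeta y-\sum_{r=0}^{m-1}\big(\zeta-\psi(-r)+\psi(-r-1)\big)\fl{\frac{y+r}{m}}.
\end{equation}
Indeed, both sides agree at $y=0$. When we pass from $y-1$ to $y$, only the floor with $r\equiv-y\pmod m$ changes, so both sides have the same increment. The case $\psi=0$, $\zeta=1$ gives $y=\sum_{r=0}^{m-1}\lfloor(y+r)/m\rfloor$.

Given integers $X\geq1$ and $Q\geq4$, put $\mathcal X:=\{\xi\in\mathbb Z:0\leq\xi<X/2\}$. A \emph{stair} is a function $f(\xi)=\lfloor\alpha\xi+\beta\rfloor$ with rational $\alpha\in[1/X,1]$ and $\beta\in[0,1)$. For a list of stairs $f_j(\xi)=\lfloor\alpha_j\xi+\beta_j\rfloor$, $j=1,\dots,J$, we call $\xi$ \emph{safe} if each $\alpha_j\xi+\beta_j$ has fractional part at least $2/Q$. We always put $f_0(\xi):=-\xi$ and $\alpha_0:=-1$. Note that $f_j(0)=0$ for all $j$.

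\begin{proposition}\label{realize}
Let $f_1,\dots,f_J$ be stairs, let $a_0,\dots,a_J\geq X$ and $w_0,\dots,w_J\geq1$ be integers, and put
$$\Gamma(\xi):=\sum_{j=0}^Jw_j\big(a_j-f_j(\xi)\big)^q.$$
In polynomial time we can construct an instance of (FIFKP) under $l_q$-norm with $J+2$ items, weights $w_0,\dots,w_J,1$, $|I^1|=1$ and $U\leq2Q^2\max_j\{a_j,w_j\}$. Its optimal value is at least $\min_{\xi\in\mathcal X}\Gamma(\xi)$, and at most $\Gamma(\xi)$ for every safe $\xi\in\mathcal X$.
\end{proposition}
\noindent\textbf{Proof.}
Put $H:=Q(QX+a_0)$ and $I^1:=\{0\}$. The items are as follows.
\begin{itemize}
\item Item $0$ has $c_0:=b:=H$, $p_0:=QX$ and $\bar z_0:=a_0+\lceil X/2\rceil-1$.
\item For $1\leq j\leq J$, put $r_j:=\lfloor\beta_jQ\rfloor$. Let $c_j$ be the integer in $(\alpha_jH-Q,\alpha_jH]$ of the form $n_jQ+r_j$ with $n_j\in\mathbb Z$. Since $\alpha_jH\geq Q^2$, we have $n_j\geq1$. Set $p_j:=a_j+n_j$ and $\bar z_j:=a_j$.
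\item Item $J+1$ has profit $1$, cost $Q$ and bound $0$.
\end{itemize}
The bound on $U$ follows from $H\leq2Q^2a_0$.

Write $z_0=a_0+\xi$. The new ratio of item $0$ is $t=1/Q+\xi/H$. Item $J+1$ and the bound $\bar z_0$ together say precisely that $\xi\in\mathcal X$. For such $\xi$ and $1\leq j\leq J$ we get, using $H\geq Q^2X$,
$$c_jt-n_j=\frac{r_j}{Q}+\frac{c_j\xi}{H}\in\Big(\alpha_j\xi+\beta_j-\frac2Q,\ \alpha_j\xi+\beta_j\Big].$$
Let $\tilde f_j$ be the floor of this number. Then $0\leq\tilde f_j\leq f_j(\xi)\leq\xi\leq a_j$, and $\tilde f_j=f_j(\xi)$ if $\xi$ is safe. The smallest modification that brings the ratio of item $j$ down to at most $t$ is $p_j-\lfloor c_jt\rfloor=a_j-\tilde f_j$, which lies in $[0,\bar z_j]$. Hence the best solution with $z_0=a_0+\xi$ has value at least $\Gamma(\xi)$, with equality for safe $\xi$. \hfill$\square$

\begin{theorem}\label{l1}
(FIFKP) under $l_1$-norm is $NP$-hard. Under SETH it cannot be solved in time $n^{O(1)}U^{1-\delta}$ for any $\delta>0$. Both statements hold for unit weights and $|I^1|=1$.
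\end{theorem}
\noindent\textbf{Proof.}
Take the system of Proposition \ref{crt}. Applying \eqref{periodic} with $\zeta=1$ to the indicator of each forbidden residue class gives
$$V(y)=V(0)+Ly-\sum_{l=1}^L\sum_{r=0}^{m_l-1}\mu_{lr}\fl{\frac{y+r}{m_l}},\qquad\mu_{lr}\in\{0,1,2\}.$$
Put $X:=2LM$ and $Q:=4L\max_lm_l$. Take $\mu_{lr}$ copies of the stair
$$\fl{\frac{\xi+Lr+1/2}{Lm_l}}=\fl{\frac{\lfloor\xi/L\rfloor+r}{m_l}}.$$
Every integer is safe. With all $a_j:=X$ and $w_j:=1$ we obtain
$$\Gamma(\xi)=(J+1)X-V(0)+(\xi\bmod L)+V(\lfloor\xi/L\rfloor).$$
As $\xi$ runs through $\mathcal X$, the number $\lfloor\xi/L\rfloor$ runs through $0,\dots,M-1$. So the instance of Proposition \ref{realize} has optimal value at most $(J+1)X-V(0)$ iff the formula is satisfiable.

The reduction takes polynomial time, and it gives $n=\poly$ and $U\leq2^{N+o(N)}$. An algorithm with time $n^{O(1)}U^{1-\delta}$, $0<\delta<1$, would therefore solve $k$-SAT in time $2^{(1-\delta)N+o(N)}$ for every $k$. \hfill$\square$

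\section{The problem under $l_q$-norm}\label{sec3}
Throughout this section $q\geq2$. We first show that, for unit weights, most break-points can be skipped.

\begin{theorem}\label{alg}
For every fixed integer $q\geq2$, (FIFKP) under $l_q$-norm with unit weights can be solved with $O(nU^{1-1/q}\log n)$ operations.
\end{theorem}
\noindent\textbf{Proof.}
Assume $T\neq\emptyset$. The function $G(t):=\sum_ig_i(t)^q$ is convex. Let $t^*$ minimize $G$ on $T$, and let $\tau$ be a break-point that minimizes $F$ on $T$. Consider the grid in $T$ with step $1/U$ that starts at the left end of $T$. It has $O(U^2)$ points, so binary search finds a grid point $t_0$ with the smallest value of $G$ in $O(n\log(2U))$ operations.

Some grid point is within $1/U$ of $t^*$, and each $g_i$ is $U$-Lipschitz. Also, $G(\tau)\leq F(\tau)\leq F(t^*)$. Since $g_i\leq U$ on $T$, it follows that
$$\max\{G(t_0),G(\tau)\}\leq\sum_i\big(g_i(t^*)+1\big)^q\leq G(t^*)+K,\qquad K:=qn(U+1)^{q-1}.$$
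Put $u_i:=g_i(t_0)$ and $v_i:=g_i(\tau)$. Clarkson's inequality \cite{Clarkson} states that $|\frac{u+v}2|^q+|\frac{u-v}2|^q\leq\frac12(|u|^q+|v|^q)$ for real $u,v$ and $q\geq2$. Together with the convexity of the $g_i$, it gives
$$G(t^*)\leq G\Big(\frac{t_0+\tau}2\Big)\leq\sum_i\Big(\frac{u_i+v_i}2\Big)^q\leq G(t^*)+K-2^{-q}\sum_i|u_i-v_i|^q.$$
By H\"older's inequality and $2q^{1/q}<3$,
$$\sum_i|u_i-v_i|\leq2n^{1-1/q}K^{1/q}\leq3n(U+1)^{1-1/q}.$$
The function $g_i$ is monotone and takes distinct integer values at the break-points of item $i$. So this item has at most $|u_i-v_i|+1$ break-points in the closed interval between $t_0$ and $\tau$. We run the sweep of Proposition \ref{threshold} from $t_0$ in both directions inside $T$. In each direction we stop after $n+3n(U+1)^{1-1/q}$ break-points. One of the two sweeps evaluates $F(\tau)$, so the best point found is optimal. \hfill$\square$

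\medskip
We turn to the lower bound, again starting from a system as in Proposition \ref{crt}. In the expansion of $\Gamma$, the terms that are linear in the stairs can encode the system as before. The remaining terms are close to a polynomial in $\xi$ of degree $q$, which would hide the encoding. We shall express this polynomial by stairs and subtract it. This is possible when $\xi$ has small digits, so we must also penalize all other integers.

\medskip
\noindent\textbf{Step 1: Reading sums of digits.}
Put
$$B:=2N+1,\qquad\kappa:=4q+1,\qquad R:=\kappa B,\qquad r^*:=(R-1)/2.$$
Let $d$ be the least integer with $X:=R^d\geq M$. Then $d=O(N/\log N)$ and $X=2^{N+o(N)}$. For an integer $\xi$ define
$$y_i:=\fl{\xi/R^i+1/2},\qquad\xi_i:=y_i-Ry_{i+1}.$$
Since $R$ is odd, $y_{i+1}=\lfloor(y_i+r^*)/R\rfloor$. Hence the $\xi_i\in[-r^*,r^*]$ are the balanced digits of $\xi$ in base $R$. For $\xi\in\mathcal X$ we have $y_d=0$, and so $\xi=\sum_{i<d}\xi_iR^i$.

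We call a digit \emph{small} if it lies in $[0,B-1]$, and we call $\xi$ \emph{regular} if $\xi_0,\dots,\xi_{d-1}$ are all small. Put $\Delta(\xi):=0$ for regular $\xi$. Otherwise put $\Delta(\xi):=R^i$, where $i<d$ is the largest index for which $\xi_i$ is not small.

Let $S$ range over the nonempty multisets of at most $q$ elements of $\{0,\dots,d-1\}$. There are at most $(d+1)^q$ of them. For $0\leq r<R$ define
$$R_S:=R^{\min S},\qquad\rho_S:=\sum_{i\in S}R^{-i},\qquad Y_S:=\fl{\rho_S\xi+1/2},$$
$$f_{S,r}(\xi):=\fl{\frac{Y_S+r}R}=\fl{\frac{\rho_S\xi+r+1/2}R}.$$
Each $f_{S,r}$ is a stair. Moreover, $\sum_rf_{S,r}=Y_S$ and $y_{i+1}=f_{\{i\},r^*}$.

\begin{proposition}\label{digits}
For all integers $\xi$ we have $|Y_S-\sum_{i\in S}y_i|\leq q$. If $R_S>R\Delta(\xi)$, then
$$Y_S=\sum_{i\in S}y_i,\qquad Y_S\bmod R=\sum_{i\in S}\xi_i,$$
and the fractional part of $\rho_S\xi+1/2$ is at least $1/4$.
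\end{proposition}
\noindent\textbf{Proof.}
Put $e_i:=\xi/R^i-y_i$. Then $|e_i|\leq1/2$ and $\rho_S\xi=\sum_{i\in S}y_i+\sum_{i\in S}e_i$, which proves the first claim. Furthermore, $e_0=0$ and $e_i=(\xi_{i-1}+e_{i-1})/R$ for $i\geq1$.

If $R_S>R\Delta(\xi)$, then every digit among $\xi_0,\dots,\xi_{d-1}$ with index at least $\min S-1$ is small. Thus $|e_i|\leq B/R=1/\kappa$ for $i\in S$, and $|\sum_{i\in S}e_i|<1/4$. Finally, $y_i\equiv\xi_i\pmod R$ and $0\leq\sum_{i\in S}\xi_i<R$. \hfill$\square$

\medskip
From now on, $f_1,\dots,f_J$ is the list of all stairs $f_{S,r}$ and all stairs
\begin{equation}\label{payload}
\fl{\frac{\xi+r+1/2}{m_l}}=\fl{\frac{\xi+r}{m_l}},\qquad1\leq l\leq L,\quad0\leq r<m_l.
\end{equation}
We have $J=\poly$. With $Q:=8\max\{R,m_1,\dots,m_L\}$, every regular integer is safe by Proposition \ref{digits}.

\medskip
\noindent\textbf{Step 2: Expressing powers by stairs.}

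\begin{proposition}\label{powers}
For $2\leq h\leq q$ we can compute rationals $\nu_{1h},\dots,\nu_{Jh}$ in polynomial time such that
$$E_h(\xi):=\frac{\xi^h}{X^{h-1}}-\sum_{j=1}^J\nu_{jh}f_j(\xi)$$
satisfies $|E_h(\xi)|\leq\poly\cdot\Delta(\xi)$ on $\mathcal X$. Here $|\nu_{jh}|\leq\poly\cdot R_S$ if $f_j$ is the stair $f_{S,r}$, and $\nu_{jh}=0$ for the stairs \eqref{payload}.
\end{proposition}
\noindent\textbf{Proof.}
Substitute $\xi=\sum_{i<d}\xi_iR^i$ into $\xi^h/X^{h-1}$ and expand. Each of the $d^h$ products $\xi_{i_1}\cdots\xi_{i_h}$ has a coefficient of at most $R^{\min\{i_1,\dots,i_h\}}$. We apply to these products the polarization identity
$$u_1\cdots u_h=\frac1{h!}\sum_{\emptyset\neq Z\subseteq\{1,\dots,h\}}(-1)^{h-|Z|}\Big(\sum_{i\in Z}u_i\Big)^h.$$
Passing to a sub-multiset cannot decrease the smallest index. Hence
$$\frac{\xi^h}{X^{h-1}}=\sum_S\varphi_S\Big(\sum_{i\in S}\xi_i\Big)^h\qquad\text{with}\quad|\varphi_S|\leq(2d)^hR_S.$$
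Replace each $\sum_{i\in S}\xi_i$ by $Y_S\bmod R$. By Proposition \ref{digits}, this changes only terms with $R_S\leq R\Delta(\xi)$. Each of these changes by at most $2(qR)^h|\varphi_S|\leq\poly\cdot\Delta(\xi)$. Finally, \eqref{periodic} with $\zeta=0$ writes $(Y_S\bmod R)^h$ as a linear combination of the $f_{S,r}$ with coefficients of absolute value at most $R^h$. \hfill$\square$

\medskip
\noindent\textbf{Step 3: A penalty function.}
The coefficients $\nu_{jh}$ have both signs, whereas every stair enters the linear part of $\Gamma$ with a negative sign. The next function provides large negative coefficients for all stairs, and it also dominates the errors $E_h$. A \emph{regular solution} is a regular $\xi\in\mathcal X$ with $V(\xi)=0$.

\begin{proposition}\label{penalty}
We can compute positive integers $\Lambda_0,\dots,\Lambda_J$ and an integer $\Psi(0)$ in polynomial time such that $\Psi(\xi):=\Psi(0)-\sum_{j=0}^J\Lambda_jf_j(\xi)$ has the following properties.
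\begin{itemize}
\item[\rm(i)] $\sum_{j=1}^J\Lambda_j\alpha_j=\Lambda_0\leq2^{o(N)}$.
\item[\rm(ii)] $\sum_{h=2}^q|\nu_{jh}|\leq\Lambda_j/2$ for $1\leq j\leq J$.
\item[\rm(iii)] $\Psi(\xi)=0$ for regular solutions, and $\Psi(\xi)\geq1$ for all other $\xi\in\mathcal X$.
\item[\rm(iv)] $\sum_{h=2}^q|E_h(\xi)|\leq\Psi(\xi)/2$ for $\xi\in\mathcal X$.
\end{itemize}
\end{proposition}
\noindent\textbf{Proof.}
Let $\pi$ be the function with period $R$ given by $\pi(u):=1$ for $-r^*\leq u<0$ and $\pi(u):=\max\{0,u-B+1\}$ for $0\leq u\leq r^*$. Put
$$P(\xi):=\sum_{i<d}\omega_i\pi(y_i),\qquad\omega_i:=8^{d-i}R^i.$$
As $\pi(y_i)=\pi(\xi_i)$, we have $P\geq\Delta$, and $P$ vanishes on regular integers.

The increments of $\pi$ are at most $1$. So \eqref{periodic} with $\zeta=1$ gives $\pi(y_i)=y_i-\sum_r\mu_rf_{\{i\},r}$ with integers $\mu_r\geq0$. In particular,
$$\mu_{r^*}=1-\pi(-r^*)+\pi(r^*)=r^*+1-B\geq R/4.$$
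For $1\leq i<d$, the stair $y_i=f_{\{i-1\},r^*}$ therefore occurs in $P$ with the coefficient $\omega_i-\omega_{i-1}\mu_{r^*}\leq-\omega_i\leq-R^i$. Consequently,
\begin{equation}\label{Pform}
P(\xi)=8^d\xi-\sum_{i=1}^{d-1}R^iy_i-(\text{a nonnegative integer combination of stairs}).
\end{equation}

Next consider
$$W(\xi):=\sum_SR_S\Big(\sum_{i\in S}y_i-Y_S\Big)=\sum_SR_S\sum_{i\in S}y_i-\sum_{S,r}R_Sf_{S,r}.$$
Put $D:=qR(d+1)^q+1$. Proposition \ref{digits} gives $|W|\leq(D-1)\Delta$. In the first sum on the right, the coefficient of $y_i$ is at most $q(d+1)^qR^i\leq DR^i$. Lastly, \eqref{periodic} with $\zeta=2$ writes $V(\xi)$ as $V(0)+2L\xi$ minus a combination of the stairs \eqref{payload} with coefficients in $\{1,2,3\}$.

Let $\Psi_1:=DP+W+V$. Then $\Psi_1\geq\Delta+V$, and $\Psi_1=V$ on regular integers. By \eqref{Pform}, the term $DP$ absorbs the positive multiples of $y_1,\dots,y_{d-1}$ in $W$. Since $y_0=\xi$, we obtain
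$$\Psi_1(\xi)=V(0)+\Lambda'_0\xi-\sum_{j=1}^J\Lambda'_jf_j(\xi)$$
with positive integers $\Lambda_j'$. Here $\Lambda'_j\geq R_S$ for the stair $f_{S,r}$, and $\Lambda'_0\leq8^d\cdot\poly=2^{o(N)}$. The functions $P$, $W$ and $V$ are bounded on $\mathbb Z$. Dividing by $\xi$ and letting $\xi\to\infty$ therefore yields $\Lambda'_0=\sum_{j\geq1}\Lambda'_j\alpha_j$.

Thus $\Psi_1$ satisfies (i) and (iii). By Proposition \ref{powers}, multiplying $\Psi_1$ by a sufficiently large integer of size $\poly$ gives (ii) and (iv) as well. \hfill$\square$

\medskip
\noindent\textbf{Step 4: Cancelling the nonlinear terms.}
The polynomial to be cancelled depends on the numbers $a_j$, and these must in turn be chosen to cancel it. We find them by a fixed point argument. Let $\eta\in(0,1/4]$ be a sufficiently small constant, depending only on $q$, such that $1/\eta$ is an integer. Put $A:=\Lambda_0X/\eta$.

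\begin{proposition}\label{cancel}
Let $w_0,\dots,w_J$ be integers with $1\leq w_j\leq\Lambda_j$. In polynomial time we can compute a rational number $\Gamma^*$ and integers $a_j$ with
$$X\leq a_j\leq2A(\Lambda_j/w_j)^{1/(q-1)}$$
such that $\Gamma(\xi)<\Gamma^*$ for regular solutions and $\Gamma(\xi)>\Gamma^*$ for all other $\xi\in\mathcal X$.
\end{proposition}
\noindent\textbf{Proof.}
In this proof the constants in $O(\cdot)$ depend only on $q$. Sums over $j$ run from $0$ to $J$, and sums over $h$ from $2$ to $q$. Put $\nu_{0h}:=0$. For $\theta=(\theta_2,\dots,\theta_q)\in\Theta:=[-1,1]^{q-1}$ define
$$\lambda_j:=\Lambda_j+\sum_h\theta_h\nu_{jh},\qquad\hat a_j:=A(\lambda_j/w_j)^{1/(q-1)}.$$
By (ii) we have $\Lambda_j/2\leq\lambda_j\leq3\Lambda_j/2$, and hence $\hat a_j\geq A/2\geq2X$. By (i) we have $\sum_j\Lambda_j|\alpha_j|=2\Lambda_0$. It follows that
\begin{equation}\label{small}
\sum_j\lambda_j|\alpha_j|\frac X{\hat a_j}\leq6\eta\qquad\text{for all }\theta\in\Theta.
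\end{equation}

Define a map $\Phi=(\Phi_2,\dots,\Phi_q)$ on $\Theta$ by
$$\Phi_h(\theta):=\frac1q\binom qh\sum_j\lambda_j(-\alpha_j)^h\Big(\frac X{\hat a_j}\Big)^{h-1}.$$
By \eqref{small}, the absolute values of the terms of $\Phi_h$ add up to $O(\eta)$. The $j$-th term is a constant times $\lambda_j^{(q-h)/(q-1)}$, with an exponent in $[0,1]$. Moreover, $\sum_{h'}|\partial\lambda_j/\partial\theta_{h'}|\leq\Lambda_j/2\leq\lambda_j$. So the $l_1$-norm of the gradient of each term is at most the absolute value of that term.

For small $\eta$, therefore, $\Phi$ maps $\Theta$ into $\frac12\Theta$ and is $\frac12$-Lipschitz in the maximum norm. Starting at $0$, we iterate $\Phi$ and compute each value with an error of at most $\eta/(8X)$. After $O(\log X)$ iterations we have a rational $\theta\in\Theta$ with
\begin{equation}\label{fixed}
\|\Phi(\theta)-\theta\|_\infty\leq\eta/X.
\end{equation}
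This needs only $(q-1)$-th roots to polynomially many bits. Fix this $\theta$ and compute integers $a_j$ with $|a_j-\hat a_j|\leq1$. They lie in the required range.

Now let $\xi\in\mathcal X$, and let $\hat\Gamma$ be defined like $\Gamma$ with $\hat a_j$ in place of $a_j$. Since $w_j\hat a_j^{q-1}=A^{q-1}\lambda_j$, the binomial theorem gives
\begin{equation}\label{expand}
\frac{\hat\Gamma(\xi)-\hat\Gamma(0)}{qA^{q-1}}=-\sum_j\lambda_jf_j(\xi)+\sum_h\frac1q\binom qh\sum_j\lambda_j\frac{(-f_j(\xi))^h}{\hat a_j^{h-1}}.
\end{equation}
By the definitions of $\Psi$ and $E_h$, the first term on the right equals
$$\Psi(\xi)-\Psi(0)+\sum_h\theta_hE_h(\xi)-\sum_h\theta_h\frac{\xi^h}{X^{h-1}}.$$
In the second term we replace $f_j(\xi)$ by $\alpha_j\xi$. These two numbers differ by at most $1$. Because $|\alpha_j|X\geq1$, both have absolute value at most $2|\alpha_j|X\leq\hat a_j$. Their $h$-th powers thus differ by at most
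$$h(2|\alpha_j|X)^{h-1}\leq2h|\alpha_j|X\hat a_j^{h-2}.$$
By \eqref{small}, the second term of \eqref{expand} is therefore $\sum_h\Phi_h(\theta)\xi^h/X^{h-1}+O(\eta)$. By \eqref{fixed}, the two polynomials in $\xi$ cancel up to $O(\eta)$.

It remains to pass from $\hat a_j$ to $a_j$. For $|a-\hat a_j|\leq1$, the derivative of $a\mapsto(a-f_j(\xi))^q-a^q$ is $O(|\alpha_j|X\hat a_j^{q-2})$. So rounding changes the left side of \eqref{expand} by $O(\sum_j\lambda_j|\alpha_j|X/\hat a_j)=O(\eta)$. Altogether,
$$\frac{\Gamma(\xi)-\Gamma(0)}{qA^{q-1}}+\Psi(0)=\Psi(\xi)+\sum_h\theta_hE_h(\xi)+O(\eta).$$
Choose $\eta$ so that the error term is at most $1/8$ in absolute value. By (iii) and (iv), the right side is at most $1/8$ for regular solutions and at least $3/8$ for all other $\xi\in\mathcal X$. Hence we can take $\Gamma^*:=\Gamma(0)+qA^{q-1}(1/4-\Psi(0))$. \hfill$\square$

\medskip
We can now prove that Theorem \ref{alg} and Proposition \ref{threshold} have optimal exponents.

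\begin{theorem}\label{main}
Assume SETH, and fix an integer $q\geq2$ and $\delta>0$. Even for $|I^1|=1$, (FIFKP) under $l_q$-norm cannot be solved
\begin{itemize}
\item[\rm(a)] in time $n^{O(1)}U^{1-1/q-\delta}$ for unit weights;
\item[\rm(b)] in time $n^{O(1)}U^{1-\delta}$ for arbitrary positive integer weights.
\end{itemize}
\end{theorem}
\noindent\textbf{Proof.}
Given a $k$-CNF formula, construct the system of Proposition \ref{crt}. Since $X\geq M$, the system is solvable iff it has a solution in $[0,X)$. Divide each ordinary base-$R$ digit of an integer in $[0,X)$ by $B$ with remainder. This writes the integer as $\sigma+\xi$, where
$$\sigma=B\sum_{i<d}\sigma_iR^i,\qquad0\leq\sigma_i<\kappa,$$
and $\xi\in\mathcal X$ is regular. For each of these $\kappa^d=2^{o(N)}$ shifts $\sigma$, form the system with $s_l-\sigma$ in place of $s_l$. The formula is satisfiable iff one of the shifted systems has a regular solution.

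Apply Propositions \ref{cancel} and \ref{realize} to each shifted system. Regular integers are safe, so the resulting instance has optimal value below $\Gamma^*$ iff that system has a regular solution. The instance has $n=\poly$ items and is built in polynomial time. To bound $U$, note that $A\leq2^{N+o(N)}$, and that (i) and $|\alpha_j|\geq1/X$ give $\Lambda_j\leq\Lambda_0X\leq2^{N+o(N)}$.

For (a) we choose $w_j:=1$. Then $a_j\leq2A\Lambda_j^{1/(q-1)}$, and so $U\leq2^{qN/(q-1)+o(N)}$. For (b) we choose $w_j:=\Lambda_j$. Then $a_j\leq2A$, and so $U\leq2^{N+o(N)}$.

In both cases $U\leq2^{N/\gamma+o(N)}$, where $\gamma=1-1/q$ in (a) and $\gamma=1$ in (b). We may assume $\delta<\gamma$. An algorithm with time $n^{O(1)}U^{\gamma-\delta}$ would solve all the instances in total time $2^{(1-\delta/\gamma)N+o(N)}$. This holds for every $k$, which contradicts SETH. \hfill$\square$

\section{Conclusions}
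Under SETH, we determined the exponent of $U$ for the inverse fractional knapsack problem with fixed costs and integer modifications under the $l_q$-norm, for every fixed integer $q\geq1$. It is $1-1/q$ for unit weights and $q\geq2$, and it is $1$ for $q=1$ or for arbitrary weights. The exponent $1-1/q$ tends to $1$ as $q$ grows, although the problem under $l_\infty$-norm is easy. There one can bisect on the objective value and test, with the correspondingly reduced bounds, whether $T$ is empty.

When costs may be modified as well, our lower bounds remain valid but our algorithms do not apply. The optimal exponents for that problem, and for non-integer $q$, remain open.

\end{document}
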